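# Uniform Density Estimates and Exact Simulation for a Class of Non-Linear Stochastic Differential Equations in $\mathbb R^1$ with Entrance Boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

The simulation method of Nicolau (2004) rests on a transition density estimator that is claimed to converge uniformly on the state space. No rate is given, and the claim fails for the Ornstein-Uhlenbeck process. We study perturbations, of Hölder order $r\ge0$ in a compactified coordinate, of a known equation that satisfies a strengthened entrance condition at $\pm\infty$. Examples include cubic drift and volatility induced stationarity. For a fixed time step, $N$ evaluations of the coefficients, and one more at the terminal point, give the transition density with relative error of order $N^{-r-1/2}$ uniformly on $\mathbb R^2$. This rate is optimal, and $r=0$ allows Borel coefficients. For $r>0$, the optimal expected number of evaluations for simulating $n$ consecutive observations exactly is of order $n^{1-r}$ if $r<1/2$, $\sqrt n\log n$ if $r=1/2$, and $n^{1/(2r+1)}$ if $r>1/2$. Only evaluations of the coefficients are counted.

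**Key Words:** Diffusion Processes, Transition Density Estimation, Exact Simulation, Entrance Boundaries, Information-Based Complexity.

## 1 Introduction

Consider the real diffusion $X$ defined by the stochastic differential equation (SDE)

$$dX_t=a(X_t)\,dt+b(X_t)\,dW_t,\qquad X_0=x_0. \tag{1}$$

Fix $\Delta>0$, and write $p(\Delta,x,y)$ and $F(\Delta,x,y)$ for the conditional density and distribution function. The problem is to generate $(X_\Delta,\dots,X_{n\Delta})$ from values of $a$ and $b$ at points of our choice. The background on diffusions that we need is in appendix 1.

The Euler scheme is unstable for some ergodic equations, among them $dX_t=-X_t^3dt+dW_t$ (Mattingly et al., 2002) and $dX_t=(1+X_t^2)dW_t$ (a result of Richter, reported by Nicolau, 2004). Nicolau (2004) therefore proposed to estimate $p$ by averaging over Brownian bridges, to integrate the estimate, and to simulate by inversion.

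His propositions 1 and 2 assert that these estimates converge uniformly in probability. After reduction to $b=1$, they assume that $a^2+a'$ is continuously differentiable and $O(x^2)$. They give no rate, and the growth condition excludes the cubic drift. We show in Section 3 that the first of them is false as stated.

Later work has gone in three directions.

*Density estimation.* For smooth coefficients, Milstein et al. (2004) obtained the Monte Carlo rate at a fixed pair $(x,y)$. Beskos et al. (2006, 2009) gave unbiased estimators, with convergence uniform over compact sets of parameters.

*Optimal rates.* The rate $N^{-r-1/2}$ is optimal for randomized integration (Bakhvalov, 1959), and has analogues for ordinary differential equations (Heinrich and Milla, 2008) and for a single Feynman-Kac integral (Kwas, 2004). Petras and Ritter (2006) treat parabolic equations with unknown drift.

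*Exact simulation.* The algorithm of Beskos and Roberts (2005) has been extended to unbounded drifts (Beskos et al., 2008; Chen and Huang, 2013), to a drift with a jump (Papaspiliopoulos et al., 2016) and to several dimensions (Blanchet and Zhang, 2020). Blanchet et al. (2026) achieve total work linear in the horizon for bounded, elliptic, $C^1$ coefficients, and prove this optimal in their class, where coefficients may depend on time. These samplers make new evaluations for each transition.

We work with autonomous equations that perturb a known equation satisfying the entrance condition (A) below. Both unstable equations above satisfy (A). For this class we obtain two results that we have not found in the literature.

- One set of $N$ evaluations determines the whole transition density, apart from the explicit factor $b^{-2}(y)$, with a *relative* error that is uniform on $\mathbb R^2$ and of optimal order. No continuity of the coefficients is needed. The error of simulation by inversion has the same order, uniformly in time, for bounded monotone functions of the state.
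- For Hölder coefficients, $n$ observations can be simulated exactly with $o(n)$ evaluations. We find the optimal order for every exponent $r>0$, including the logarithm at $r=1/2$.

Unlike Blanchet et al. (2026), we count evaluations only, and make no claim about running time.

Several tools are borrowed. Interpolation followed by random sampling of the residual goes back to Bakhvalov (1959). Poisson acceptance tests come from Wagner (1988) and Beskos et al. (2006), and we use them in the form of Chen et al. (2026). Removing bias with a random level is due to McLeish (2011) and Rhee and Glynn (2015). Reusing evaluations is the principle of adaptive rejection sampling (Gilks and Wild, 1992; Achddou et al., 2019). The dyadic sums of appendix 3, with their three regimes, are familiar from empirical measures (Dudley, 1969).

Section 2 describes the method and states the results, and Section 3 gives examples. The proofs are in the appendices.

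## 2 Simulating non-linear SDE through uniform estimates of the conditional density

We start from known Borel coefficients $a_0$ and $b_0>0$, with $a_0$, $b_0$ and $1/b_0$ locally bounded. Their scale function and speed measure are

$$s_0(x)=\int_0^x\exp\Big\{-\int_0^z\frac{2a_0}{b_0^2}\Big\}dz,\qquad m_0(dx)=m_0'(x)\,dx=\frac{2\,dx}{b_0^2(x)s_0'(x)} .$$

Put $\omega=1+|s_0|$ and $\nu=\omega\,m_0$. Let $T(x)$ be the $m_0$-mass of $[x,\infty)$ for $x\ge0$, and of $(-\infty,x]$ for $x<0$. We assume throughout that

$$s_0(\pm\infty)=\pm\infty,\qquad \nu(\mathbb R)<\infty,\qquad \lim_{|x|\to\infty}|s_0(x)|\,T(x)\log\frac1{T(x)}=0. \tag{A}$$

The first two conditions say that $\pm\infty$ are entrance boundaries.

Fix a $C^1$ bijection $\theta:\mathbb R\to(0,1)$ with $\theta'>0$. We describe equation (1) by the pair $c=(f,h)$, where

$$\frac{2a}{b^2}=\frac{2a_0}{b_0^2}+f\theta',\qquad b^2=\frac{b_0^2}{h}. \tag{2}$$

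Fix $K\ge2$ and $r\ge0$. The class $\mathcal C_r$ consists of the pairs with $h\ge1/K$ for which $f\circ\theta^{-1}$ and $h\circ\theta^{-1}$ have $C^r$ norm at most $K$. For $r=0$ this norm is the supremum norm on Borel functions. For $r>0$ it is the sum of the suprema of the derivatives of orders $0,\dots,\lceil r\rceil-1$ and of the Hölder constant, of exponent $r-\lceil r\rceil+1$, of the last one.

An *evaluation* returns $(a(x),b(x))$, or equivalently $c(x)$, at a chosen point. Points may be chosen randomly and adaptively. Operations on known functions are free. These include computing the transition density of an equation with known coefficients and drawing from a known distribution. The letters $C$ and $\kappa$ denote positive constants that may change from line to line and depend only on $a_0,b_0,\theta,K,r,\Delta$.

We use the version of the density for which $b^2(y)p(\Delta,x,y)$ is continuous, and write

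$$p_c(\Delta,x,y)=k_c(\Delta,x,y)\,h(y)\,m_0'(y). \tag{3}$$

Appendix 1 shows that $0<\kappa_1\le k_c(\Delta,x,y)\le\kappa_2$, for constants independent of $c,x,y$.

Divide $\mathbb R$ into $M$ *cells* $A_1,\dots,A_M$ of equal $\theta$-length. For $r>0$, let $c_M=(f_M,h_M)$ interpolate $c$ on each cell at $\lceil r\rceil$ interior nodes, equally spaced in $\theta$, by polynomials in $\theta$ of degree $\lceil r\rceil-1$. For $r=0$, put $c_M=(0,1)$. By Taylor's formula,

$$\|c-c_M\|_\infty\le\varepsilon_M:=CM^{-r}. \tag{4}$$

When $r>0$ we always take $M$ so large that $M\ge2$ and $\varepsilon_M\le1/(4K)$.

Divide $\mathbb R$ also into $M$ intervals $A_j'$ of equal $\nu$-mass. Independently, draw $\eta_j$ from $d\theta$ conditioned on $A_j$ and $\eta'_j$ from $\nu$ conditioned on $A_j'$. Define $\hat c=(\hat f,\hat h)$ by

$$\hat f=f_M+(f-f_M)(\eta_j)\ \text{ on }A_j,\qquad \hat h=h_M+(h-h_M)(\eta_j')\ \text{ on }A_j'.$$

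This takes $N=(\lceil r\rceil+2)M$ evaluations. The estimators are

$$\hat p(\Delta,x,y)=k_{\hat c}(\Delta,x,y)\,h(y)\,m_0'(y),\qquad \hat F=F_{\hat c}. \tag{5}$$

Computing $\hat p$ at $(x,y)$ requires the one further value $b(y)$. The estimator $\hat F$ requires none, and is itself a conditional distribution function.

**Proposition 1** *Assume (A), and let $r\ge0$ and $c\in\mathcal C_r$. For every $u\ge1$,*

$$P\Big[\sup_{x,y\in\mathbb R}\Big|\frac{\hat p(\Delta,x,y)}{p(\Delta,x,y)}-1\Big|>Cu\,N^{-r-1/2}\Big]\le4e^{-u^2}.$$

**Proof.** See appendix 2.

We turn to simulation by inversion. Let $U_1,U_2,\dots$ be independent uniform variables, independent of $\hat F$. Starting both sequences at $x_0$, put

$$X_{i\Delta}=F^{-1}(\Delta,X_{(i-1)\Delta},U_i),\qquad \hat X_{i\Delta}=\hat F^{-1}(\Delta,\hat X_{(i-1)\Delta},U_i).$$

The first sequence has the law of the solution of (1) at the times $i\Delta$.

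**Proposition 2** *With the hypotheses of proposition 1, for every $u\ge1$,*

$$P\Big[\sup_{x,y\in\mathbb R}|\hat F(\Delta,x,y)-F(\Delta,x,y)|>Cu\,N^{-r-1/2}\Big]\le4e^{-u^2}.$$

*Moreover, for every monotone $w:\mathbb R\to[0,1]$,*

$$\sup_{i\ge1}E\big|w(\hat X_{i\Delta})-w(X_{i\Delta})\big|\le CN^{-r-1/2}.$$

**Proof.** See appendix 2.

The rates for $\hat p$ and $\hat F$ cannot be improved, even when $b$ is known.

**Proposition 3** *Assume (A), and let $r\ge0$ and $N\ge16$. For any estimator $\tilde F$ based on at most $N$ evaluations, there is $c\in\mathcal C_r$ with $h\equiv1$ such that $\sup_{x,y}|\tilde F-F|>\kappa N^{-r-1/2}$ with probability at least $1/2$. The same holds for the uniform relative error of any density estimator.*

**Proof.** See appendix 2.

For $r>0$ the simulation error can be removed altogether. Let

$$\rho(n)=\begin{cases}n^{1-r},&0<r<1/2,\\ \sqrt n\,\log n,&r=1/2,\\ n^{1/(2r+1)},&r>1/2.\end{cases}$$

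The procedure is as follows, with $C_*$ a large constant.

1. Set $M=\lceil C_*\rho(n)\rceil$, $\ell=\lceil n/M\rceil$ and $x=x_0$. Compute $c_M$.
2. Draw $y$ from $m_0/m_0(\mathbb R)$ and retain it with probability $h(y)/(4K)$. Repeat until a point is retained.
3. With probability $k_c(\Delta,x,y)/(2\kappa_2)$, record $y$ as the next observation and set $x=y$.
4. Return to step 2 until $n$ observations have been recorded.

By (3), this is rejection sampling from $p_c$. The probabilities in steps 2 and 3 are not computed. The decisions are proposed in blocks of up to $\ell$, with $c_M$ in place of $c$. Each block is then corrected exactly by a test that needs a bounded expected number of evaluations. Appendix 3 specifies the blocks.

**Proposition 4** *Assume (A), and let $r>0$.*

*(i) For all $n\ge2$, $x_0\in\mathbb R$ and $c\in\mathcal C_r$, the procedure stops almost surely and returns a vector with exactly the law of $(X_\Delta,\dots,X_{n\Delta})$. Its expected number of evaluations is at most $C\rho(n)$.*

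*(ii) For all large $n$, any procedure that stops almost surely and returns this law for every $c\in\mathcal C_r$ makes at least $\kappa\rho(n)$ evaluations in expectation when $c=(0,1)$.*

**Proof.** See appendix 3.

Remarks:

(i) If $b$ is known, $Cn^{1/(2r+1)}$ evaluations suffice for every $r>0$ (appendix 3). The larger orders for $r\le1/2$ are thus caused by the diffusion coefficient.

(ii) A local statement, without a rate, holds for *any* non-explosive equation (1) with Borel coefficients such that $b>0$ and $a,b,1/b$ are locally bounded. Replace $(a,b)$ by $(a_0,b_0)$ outside $[-R,R]$ and use (5) with $r=0$. Then $\hat p\to p$ in probability, uniformly on compact sets, as first $N\to\infty$ and then $R\to\infty$ (appendix 2).

## 3 Examples

The first example is $dX_t=-X_tdt+dW_t$. With $L$ grid points and Brownian bridges $B^1,\dots,B^S$, the estimator of Nicolau (2004) is

$$\frac1{S\sqrt{2\pi\Delta}}\sum_{j=1}^S\exp\Big\{-\frac{(x-y)^2}{2\Delta}-\frac{y^2-x^2}2+\frac\Delta2-\frac\Delta{2L}\sum_{i=0}^{L-1}\Big(x+\frac iL(y-x)+\sqrt\Delta B^j_{i/L}\Big)^2\Big\}.$$

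Take $y=e^{-\Delta}x$ and put $\zeta(t)=1-(1-e^{-\Delta})t$. Each exponent is a quadratic polynomial in $x$ with leading coefficient $-\alpha/2$. Since $\zeta^2$ decreases on $[0,1]$,

$$\alpha=\frac{(1-e^{-\Delta})^2}\Delta+e^{-2\Delta}-1+\frac\Delta L\sum_{i=0}^{L-1}\zeta(i/L)^2\ \ge\ \frac1\Delta\int_0^1(\zeta'+\Delta\zeta)^2dt>0 .$$

The estimator therefore tends to zero along this line, on which $p$ equals the constant $(\pi(1-e^{-2\Delta}))^{-1/2}$. The uniform error is at least this constant for every $L$, every $S$ and every realization. The equicontinuity argument in Nicolau (2004) requires a totally bounded set of pairs $(x,y)$. This equation does not satisfy (A), and of our results only remark (ii) applies to it.

In the second example, $a_0(x)=-x|x|^{\beta-1}$ with $\beta>1$, and $b_0=1$. As $|x|\to\infty$,

$$|s_0|\asymp s_0'\,|x|^{-\beta},\qquad T\asymp|x|^{-\beta}/s_0',\qquad \log(1/T)\asymp|x|^{\beta+1}.$$

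So $\nu$ has density of order $|x|^{-\beta}$, and $|s_0|T\log(1/T)\asymp|x|^{1-\beta}$. Condition (A) holds, in particular for the cubic drift.

In the third example, $a_0=0$ and $\int(1+|x|^\beta)b_0^{-2}dx<\infty$ for some $\beta>1$. These are the stationary local martingales that motivated Nicolau's method. Here $s_0(x)=x$ and $T(x)=O(|x|^{-\beta})$, so (A) holds.

Take for instance $b_0=1+x^2$ and $\theta=\frac12+\frac1\pi\arctan x$. For suitable $K$, the class $\mathcal C_0$ contains any Borel equation in which $a/(1+x^2)$ is bounded and $b/(1+x^2)$ lies between two positive constants. If these ratios have two bounded derivatives as functions of $\arctan x$, we may take $r=2$. The density is then estimated with uniform relative error of order $N^{-5/2}$, and $n$ exact observations cost $O(n^{1/5})$ evaluations.

## Appendix 1

Let $\mathcal B$ be the set of Borel pairs with $|f|\le2K$ and $1/(2K)\le h\le2K$. It contains $\mathcal C_r$, $c_M$ and $\hat c$. All bounds below are uniform over $\mathcal B$.

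For $c\in\mathcal B$ put $\Phi(x)=\int_0^xf\,d\theta$. The scale and speed of (1) are

$$ds=e^{-\Phi}ds_0,\quad s(0)=0,\qquad dm=he^\Phi dm_0 .$$

They are comparable to $ds_0$ and $dm_0$. Write $D=d/ds_0$ and $D_c=d/ds=e^\Phi D$. On kernels, these act on the first space variable. Let $\|u\|_{BV}$ be the supremum of $|u|$ plus the total variation of $u$. This norm is submultiplicative, and $\|e^{\pm\Phi}\|_{BV}\le C$.

We use the following classical facts (Karatzas and Shreve, 1991, section 5.5; Itô and McKean, 1965, section 4.11; Chen and Fukushima, 2012).

- Equation (1) has a non-explosive weak solution, unique in law.
- It has a positive, symmetric, jointly continuous transition density $q(t,x,y)$ with respect to $m$.
- Its Dirichlet form is $\mathcal E(u)=\int(D_cu)^2ds$, defined on the locally absolutely continuous $u\in L^2(m)$ for which this is finite.
- With $G_\lambda=\int_0^\infty e^{-\lambda t}q\,dt$, the function $G_1$ is the reproducing kernel of $\mathcal E(u)+\int u^2dm$, and $G_1(x,y)\le G_1(y,y)$.

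Thus $k_c(t,x,y)=q(t,x,y)e^{\Phi(y)}$. Put $V_c(t,x,y)=\int_0^tk_c(\tau,x,y)\,d\tau$. The first lemma includes boundedness of $q$, which is ultracontractivity in the sense of Davies and Simon (1984).

**Lemma 1** *For $i\ge0$ and $t\ge t_0>0$, with $C$ depending also on $i$ and $t_0$,*

$$\|\partial_t^ik_c(t,x,\cdot)\|_{BV}+\|\partial_t^ik_c(t,\cdot,y)\|_{BV}+\|\omega D\partial_t^ik_c(t,\cdot,y)\|_{BV}\le C. \tag{6}$$

*For all $t>0$,*

$$V_c(t,x,y)+\omega(x)|DV_c(t,x,y)|\le Ce^t\min\{\omega(x),\omega(y)\}, \tag{7}$$

$$\|V_c(t,x,\cdot)/\omega\|_{BV}+\|V_c(t,\cdot,y)/\omega\|_{BV}+\|DV_c(t,\cdot,y)\|_{BV}\le Ce^t. \tag{8}$$

**Proof.** *Spectrum.* Averaging $u(x)^2\le2u(z)^2+2\mathcal E(u)|s(x)-s(z)|$ over $z\in[0,1]$ gives

$$u(x)^2\le C\omega(x)\Big(\mathcal E(u)+\int u^2dm\Big). \tag{9}$$

Hence $G_1(x,x)\le C\omega(x)$. Since $\nu$ is finite, the spectrum of $\mathcal E$ is discrete, and its eigenvalues satisfy $\sum_j(1+\lambda_j)^{-1}=\int G_1(x,x)\,m(dx)\le C$.

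*Eigenfunctions.* Let $\psi$ be a normalized eigenfunction with eigenvalue $\lambda>0$. Then $d(D_c\psi)=-\lambda\psi\,dm$. As $\psi\in L^1(m)$, the function $D_c\psi$ has limits at $\pm\infty$, and these vanish because $\mathcal E(\psi)<\infty$. Therefore

$$D_c\psi(x)=\lambda\int_x^\infty\psi\,dm=-\lambda\int_{-\infty}^x\psi\,dm. \tag{10}$$

We claim that $\sup|\psi|\le C_\delta e^{\delta\lambda}$ for every $\delta>0$. We treat the positive half-line, the other being symmetric. Write $T_c(x)=m([x,\infty))$. For $y\ge x>0$, (10) gives

$$\psi(y)=\psi(x)+\lambda\int_x^\infty\big(s(y\wedge z)-s(x)\big)\psi(z)\,m(dz).$$

For large $x$ we have $\lambda\int_x^\infty s\,dm\le1/2$. This positive symmetric kernel then has norm at most $1/2$ on both $L^1$ and $L^\infty$ of $[x,\infty)$. By the Neumann series, $\psi(y)$ is $\psi(x)$ times a number in $[1,2]$. In particular $\psi(x)\ne0$, since $\psi$ cannot vanish on a half-line.

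So $w=D_c\psi/\psi$ lies in $[0,2\lambda T_c]$ near $+\infty$. On any half-line free of zeros of $\psi$, it satisfies

$$w(x)=\lambda T_c(x)+\int_x^\infty w^2ds .$$

Choose $C_0$ with $sT_c\le C_0s_0T$ for all $c\in\mathcal B$. Let $x_\lambda$ be the least $x\ge1$ such that $18\lambda C_0s_0T\le1$ on $[x,\infty)$. For $x\ge x_\lambda$,

$$\int_x^\infty T_c^2\,ds\le2\int_x^\infty sT_c\,dm\le\frac{T_c(x)}{9\lambda}.$$

Suppose that $x\ge x_\lambda$, and that $\psi\neq0$ and $0\le w\le3\lambda T_c$ on $(x,\infty)$. Then $\psi(x)\ne0$, because $\int_x^\infty T_c\,ds\le\int_x^\infty s\,dm<\infty$. The last two displays give $w(x)\le2\lambda T_c(x)$. By continuity, the bound $0\le w\le3\lambda T_c$ extends to all of $[x_\lambda,\infty)$. Using (9) on $[0,x_\lambda]$, we obtain

$$\sup_{x\ge0}|\psi(x)|\le C\big((1+\lambda)\,\omega(x_\lambda)\big)^{1/2}\exp\{C\lambda\,\nu([x_\lambda,\infty))\}.$$

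As $\lambda\to\infty$, $x_\lambda$ increases to infinity, and eventually $18\lambda C_0s_0T=1$ at $x_\lambda$. By (A), $\log(1/T(x_\lambda))=o(\lambda)$, and hence $\omega(x_\lambda)=e^{o(\lambda)}$. This proves the claim.

By (10), $|D_c\psi|\le C\lambda T\sup|\psi|$. Both $\sup\omega T$ and $\int T\,ds_0$ are at most $\nu(\mathbb R)$. Together with $d(D_c\psi)=-\lambda\psi\,dm$, this yields

$$\|\psi\|_{BV}+\|\omega D_c\psi\|_{BV}\le C(1+\lambda)\sup|\psi|.$$

The eigenfunction for $\lambda=0$ is constant. Summing $q=\sum_je^{-\lambda_jt}\psi_j(x)\psi_j(y)$ term by term gives (6).

*Time integrals.* Let $v(x)=\int_0^tq(\tau,x,y)\,d\tau$. Then $v(x)\le e^tG_1(x,y)\le Ce^t\min\{\omega(x),\omega(y)\}$. By (10), $D_cq(\tau,x,y)=\partial_\tau P_y[X_\tau\le x]$. Integrating in $x$ and $\tau$ shows that $v$ is absolutely continuous, with

$$D_cv(x)=P_y[X_t\le x]-\mathbf 1\{y\le x\}. \tag{11}$$

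Thus $\|D_cv\|_{BV}\le3$. On each side of $y$, the function $v$ is convex in $s$ and decreases away from $y$. It follows that $|s(x)-s(y)|\,|D_cv(x)|\le v(y)\le Ce^t\omega(y)$. With $|D_cv|\le1$, this proves (7).

On each of the intervals cut out by $0$ and $y$, the function $v/(1+|s|)$ is a convex function of $s$ divided by a positive affine one. It is therefore quasi-convex, and its variation there is at most twice its supremum.

Finally, $(1+|s|)/\omega$ is on each half-line a running average of $e^{-\Phi}$, taken with respect to $ds_0$ plus a unit mass at $0$. Running averages preserve monotonicity, so $\|(1+|s|)/\omega\|_{BV}\le C$. With the symmetry of $q$, this proves (8). ∎

For $\lambda>1$ let $R_c(x,y)=G_\lambda(x,y)e^{\Phi(y)}$, the Laplace transform of $k_c$. For a bounded pair $g=(g_1,g_2)$ and kernels $R,R'$, define

$$R[g]R'(x,y)=\int R(x,z)\big\{g_1(z)\,DR'(z,y)\,d\theta(z)-\lambda g_2(z)R'(z,y)\,m_0(dz)\big\}.$$

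We claim that for $c,\tilde c\in\mathcal B$,

$$R_{\tilde c}=R_c+R_c[\tilde c-c]R_{\tilde c}. \tag{12}$$

Indeed, $u=R_{\tilde c}(\cdot,y)$ is bounded. By (11), $Du$ has bounded variation and vanishes at $\pm\infty$, and $\lambda\tilde hu\,dm_0-d(Du)-\tilde fDu\,d\theta=\delta_y$. Hence

$$\lambda u\,dm-d(D_cu)=e^\Phi\big\{\delta_y+(\tilde f-f)Du\,d\theta-\lambda(\tilde h-h)u\,dm_0\big\}.$$

Integrate against the kernel $G_\lambda(x,\cdot)$ of $c$. Two integrations by parts, whose boundary terms vanish, turn the left side into $u(x)$. This is (12).

Call $R_{c^0}[g^1]R_{c^1}\cdots[g^j]R_{c^j}(x,y)$, with all $c^l\in\mathcal B$, a *word* with $j$ brackets. The operation is associative by Fubini's theorem, since $DR_c$ is bounded. Let $\Omega$ consist of two copies of $\mathbb R$, and let $\mu$ be $d\theta$ on the first and $\nu$ on the second. We regard pairs as functions on $\Omega$.

**Lemma 2** *Every word is the Laplace transform of a distribution on $[0,\infty)$ which is a continuous function near $t=\Delta$. Its value at $\Delta$ is*

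$$\int_{\Omega^j}H(z)\,g^1(z_1)\cdots g^j(z_j)\,\mu^{\otimes j}(dz),$$

*where $H$ depends only on $x,y,c^0,\dots,c^j$, and $|H|\le C_j$. If $j=1$, then $\|H\|_{BV}\le C$ on each copy of $\mathbb R$.*

**Proof.** Fix $z\in\Omega^j$, and put $z_0=x$ and $z_{j+1}=y$. For $0\le l\le j$ define:

- $U_l(t)=DV_{c^l}(t,z_l,z_{l+1})$ and $\alpha_l=\omega(z_l)$, if $l\ge1$ and $z_l$ is in the first copy;
- $U_l(t)=V_{c^l}(t,z_l,z_{l+1})$ and $\alpha_l=1$, otherwise.

Extend $U_l$ by zero to $t<0$, and let $u_l$ be its distributional derivative. Let $i$ be the number of $z_1,\dots,z_j$ in the second copy. The kernel of the word with respect to $\mu^{\otimes j}$ is the Laplace transform of

$$\Big(\prod_{l=1}^j\frac{\alpha_l}{\omega(z_l)}\Big)(-\partial_t)^i(u_0*\cdots*u_j). \tag{13}$$

By (7),

$$\alpha_l|U_l(t)|\le Ce^t\min\{\omega(z_l),\omega(z_{l+1})\}. \tag{14}$$

So (13) is a derivative of bounded order of a function dominated by $C_j\omega(x)t^je^t$. It may therefore be integrated in $z$ as a distribution, and this commutes with the Laplace transform.

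Let $\tau=\Delta/(j+2)$. Take a smooth $\chi$ equal to $1$ on $(-\infty,\tau/2]$ and to $0$ on $[\tau,\infty)$. The convolution of all the $\chi u_l$ vanishes near $\Delta$. Hence, near $\Delta$,

$$u_0*\cdots*u_j=\sum_{l=0}^j(\chi u_0)*\cdots*(\chi u_{l-1})*\big((1-\chi)u_l\big)*u_{l+1}*\cdots*u_j .$$

By (6), $\alpha_l(1-\chi)u_l$ is smooth, with bounded derivatives of every order. In the $l$-th term, write the other factors as $U'$ or $(\chi U)'-\chi'U$, and move all derivatives onto the smooth factor.

Apply (14) with the right endpoint for the factors before the $l$-th, and with the left endpoint for those after it. Each of $\omega(z_1),\dots,\omega(z_j)$ then appears exactly once, and the weights cancel the prefactor in (13). Thus (13) and its time derivative are bounded near $\Delta$, uniformly in $x,y,z$. We let $H(z)$ be its value at $\Delta$.

When $j=1$, the same computation writes $H$ as a finite sum of integrals over $t\in[0,\Delta-\tau/2]$, with bounded scalar weights. On the first copy the integrands are

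$$\frac{V_{c^0}(t,x,z)}{\omega(z)}\cdot\omega(z)D\partial_t^{i'}k_{c^1}(\Delta-t,z,y),\qquad \partial_t^{i'}k_{c^0}(\Delta-t,x,z)\cdot DV_{c^1}(t,z,y).$$

On the second copy they are

$$\frac{V_{c^0}(t,x,z)}{\omega(z)}\cdot\partial_t^{i'}k_{c^1}(\Delta-t,z,y),\qquad \partial_t^{i'}k_{c^0}(\Delta-t,x,z)\cdot\frac{V_{c^1}(t,z,y)}{\omega(z)} .$$

Here $i'\le2$. By (6) and (8), every factor has bounded $BV$ norm in $z$. ∎

By uniqueness of Laplace transforms, a linear identity between words also holds between their values at $\Delta$. From now on, $k_c$ and $F_c$ are taken at time $\Delta$. Put

$$d(c,\tilde c)=\sup_y\Big|\int_{-\infty}^y(\tilde f-f)\,d\theta\Big|+\sup_y\Big|\int_{-\infty}^y(\tilde h-h)\,d\nu\Big| .$$

**Lemma 3** *For $c,\tilde c\in\mathcal B$, we have $\|k_{\tilde c}-k_c\|_\infty+\|F_{\tilde c}-F_c\|_\infty\le Cd(c,\tilde c)$ and $0<\kappa_1\le k_c\le\kappa_2$.*

**Proof.** By (12) and lemma 2, $k_{\tilde c}-k_c=\int H\,(\tilde c-c)\,d\mu$ with $\|H\|_{BV}\le C$. Integration by parts bounds this by $Cd(c,\tilde c)$. Next,

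$$F_{\tilde c}-F_c=\int_{-\infty}^y(k_{\tilde c}-k_c)\,\tilde h\,dm_0+\int_{-\infty}^y\frac{k_c}\omega\,(\tilde h-h)\,d\nu .$$

The first term is bounded by what we have just shown. The second is bounded by integration by parts and (6).

The upper bound on $k_c$ is part of (6). By (6) at time $\Delta/3$, there is a compact interval $J$ with $P_x[X_{\Delta/3}\in J]\ge1/2$ for all $x$. Symmetry and the Chapman-Kolmogorov equation give

$$q(\Delta,x,y)\ge\tfrac14\min_{J\times J}q(\Delta/3,\cdot,\cdot)>0.$$

So $c\mapsto\inf k_c$ is positive, and it is $d$-Lipschitz. The set $\mathcal B$ is sequentially compact for $d$: any sequence has a weak-star convergent subsequence in $L^\infty(\mu)$, along which the primitives converge uniformly because $\mu$ is finite and has no atoms. Hence $\inf k_c$ is bounded below on $\mathcal B$. ∎

## Appendix 2

**Proof of proposition 1** The integrals $\int_{A_j}(\hat f-f)\,d\theta$ are independent and centred. The integral over any part of a cell is at most $2\varepsilon_M/M$ in modulus. The same holds for $\int_{A'_j}(\hat h-h)\,d\nu$, with an extra factor $\nu(\mathbb R)$. Hoeffding's maximal inequality, applied to the two sequences of partial sums, gives

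$$P\big[d(c,\hat c)>Cu\,\varepsilon_MM^{-1/2}\big]\le4e^{-u^2},\qquad u\ge1. \tag{15}$$

By (3), (5) and lemma 3, $|\hat p/p-1|=|k_{\hat c}-k_c|/k_c\le Cd(c,\hat c)$ everywhere. Since $N\asymp M$, the result follows. ∎

**Proof of proposition 2** The first assertion follows from (15) and lemma 3.

For the second, let $c,\tilde c\in\mathcal B$. Let $X$ and $\tilde X$ be generated by inverting $F_c$ and $F_{\tilde c}$ with the same uniform variables. We show that for monotone $w:\mathbb R\to[0,1]$,

$$\sup_iE|w(\tilde X_{i\Delta})-w(X_{i\Delta})|\le C\|F_{\tilde c}-F_c\|_\infty. \tag{16}$$

We may assume $w$ non-decreasing. Run two copies of the diffusion independently until they meet, and together afterwards. This shows that $F_c^{-1}(\Delta,x,u)$ is non-decreasing in $x$, and so is $w_l(x)=E_xw(X_{l\Delta})$. By lemma 3, every transition law dominates $\kappa_1m_0/(2K)$. Hence the oscillation of $w_l$ is at most $(1-\kappa)^l$.

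Let $X^{(j)}$ use $F_{\tilde c}$ for the first $j$ steps and $F_c$ thereafter. The chains $X^{(j)}$ and $X^{(j-1)}$ share a state $x$ at step $j-1$, and keep their order from step $j$ onwards. For $j\le i$, conditionally on $x$,

$$\begin{aligned}E\big|w(X^{(j)}_{i\Delta})-w(X^{(j-1)}_{i\Delta})\big|&=\int_0^1\big|w_{i-j}(F_{\tilde c}^{-1}(\Delta,x,u))-w_{i-j}(F_c^{-1}(\Delta,x,u))\big|\,du\\&=\int|F_{\tilde c}-F_c|(\Delta,x,y)\,dw_{i-j}(y)\\&\le(1-\kappa)^{i-j}\|F_{\tilde c}-F_c\|_\infty .\end{aligned}$$

Summing over $j$ gives (16). Now take $\tilde c=\hat c$ and integrate the first assertion. ∎

**Proof of proposition 3** Fix a smooth $\varphi$ supported in $(0,1)$, with $0\le\varphi\le1$ and $\varphi=1$ on $[1/3,2/3]$. Divide $\{1/3\le\theta\le2/3\}$ into $2N$ intervals of equal $\theta$-length, and let $\varphi_j$ be $\varphi$ rescaled to the $j$-th. For signs $\sigma_j$, put $f_\sigma=\kappa_0N^{-r}\sum_j\sigma_j\varphi_j$. For small $\kappa_0$, the pair $(f_\sigma,1)$ belongs to $\mathcal C_r$. Let $F_\sigma$ be its conditional distribution function.

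The stationary probabilities of $\{\theta>2/3\}$ and $\{\theta<1/3\}$ are bounded below. Their ratio is a fixed multiple of $\exp\int f_\sigma\,d\theta$. Letting $i\to\infty$ in (16), with $w$ the indicators of these half-lines, we get

$$N^{-r-1}\Big|\sum_j\sigma_j-\sum_j\sigma_j'\Big|\le C\|F_\sigma-F_{\sigma'}\|_\infty .$$

For small $\kappa$, the event $\|\tilde F-F_\sigma\|_\infty\le\kappa N^{-r-1/2}$ therefore confines $\sum_j\sigma_j$ to an interval of length $\sqrt N/2$ determined by $\tilde F$.

Choose the signs independently and uniformly. Given the randomness of the estimator and the answers it received, at least $N$ signs remain independent and uniform. Their sum takes any one value with probability at most $N^{-1/2}$, and its values are spaced by $2$. The event thus has probability at most $(\sqrt N/4+1)N^{-1/2}\le1/2$. The same bound then holds for some fixed $\sigma$.

A density estimate with uniform relative error at most $\delta$ integrates to an estimate of $F$ with error at most $\delta$. This gives the last assertion. ∎

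**Proof of remark (ii)** The modified equation belongs to $\mathcal C_0$ for some $K$, so proposition 1 applies to it. The two equations have the same scale and speed on $[-R,R]$. Let $q$ and $q^R$ be their densities with respect to speed, and let $q^\dagger$ be the density of the process killed at its exit time $\tau_R$ from $(-R,R)$.

As functions of $(t,y)$, both $q-q^\dagger$ and $q^R-q^\dagger$ are non-negative weak solutions of $\partial_tu=\frac d{dm}\frac d{ds}u$. At time $2\Delta$ their $m$-integrals over $(-R,R)$ are at most $P_x[\tau_R\le2\Delta]$.

In the coordinate $\int_0^ydm$, this equation is in divergence form and locally uniformly parabolic. The Harnack inequality of Moser (1964) then gives $\sup_Ju(\Delta,\cdot)\le C_J\inf_Ju(2\Delta,\cdot)$ for a compact interval $J$, with $C_J$ independent of large $R$. Hence, on $J\times J$ and at time $\Delta$,

$$|q-q^R|\le \frac{C_J}{m(J)}\sup_{x\in J}P_x[\tau_R\le2\Delta].$$

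The right side tends to zero, by non-explosion and comparison with the paths started at the ends of $J$. The density of $m$ is bounded on $J$, so the remark follows. ∎

## Appendix 3

Here $r>0$ and $\varepsilon=\varepsilon_M$. Call a number $A$, depending on $c$, *$\delta$-estimable* if $\delta$ is known and we can generate independent variables with mean $A$ and modulus at most $\delta$, each with at most $C$ evaluations in expectation. We use three standard rules.

(R1) If each $A_i$ is $\delta_i$-estimable and the $\alpha_i$ are known, then $\sum\alpha_iA_i$ is $\sum|\alpha_i|\delta_i$-estimable at the same cost. Choose one index with probability proportional to $|\alpha_i|\delta_i$, and divide its term by that probability. The same applies to integrals.

(R2) If $A$ is $\delta$-estimable and $\delta\le1/2$, then $\log(1+A)-A$ is $\delta^2$-estimable. Choose a term $j\ge2$ of the power series with probability proportional to $\delta^j/j$, and multiply $j$ independent estimates. The mean of $j$ is at most $4$.

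(R3) If $A$ is $\delta$-estimable, an event of probability $e^{A-\delta}$ can be generated at expected cost $2\delta C$. Take a Poisson number, with mean $2\delta$, of estimates $\hat A_i$, and accept with probability $\prod_i(\delta+\hat A_i)/(2\delta)$.

**Lemma 4** *Once $c_M$ is known, for every $x,y$ we can write*

$$k_c=k_{c_M}+\int H\,(c-c_M)\,d\mu+A,$$

*where $H$ is known, $|H|\le C$, and $A$ is $C\varepsilon^2$-estimable.*

**Proof.** Fix an integer $j_0$ with $r(j_0-2)\ge2$. For $L=M,2M,4M,\dots$, let $\Theta_L$ be the value at $\Delta$ of

$$\sum_{j<j_0}R_{c_L}\big([c-c_L]R_{c_L}\big)^j .$$

Iterating (12) and using lemma 2 gives $|k_c-\Theta_L|\le CL^{-rj_0}$. So $k_c=\Theta_M+\sum_L(\Theta_{2L}-\Theta_L)$.

The terms $j=0,1$ of $\Theta_M$ are the first two terms in the statement. The terms with $j\ge2$ are $C\varepsilon^2$-estimable by lemma 2, on sampling $z$ from the normalized measure $\mu^{\otimes j}$.

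Now consider the words defining $\Theta_{2L}$. In any word with fewer than $j_0$ brackets, replace the leftmost $R_{c_{2L}}$ by $R_{c_L}+R_{c_L}[c_{2L}-c_L]R_{c_{2L}}$. Continue until no replacement is possible.

The remaining words with fewer than $j_0$ brackets contain only the kernel $R_{c_L}$. Every sequence of the brackets $[c-c_{2L}]$ and $[c_{2L}-c_L]$ of length less than $j_0$ occurs exactly once, so these words add up to $\Theta_L$. Thus $\Theta_{2L}-\Theta_L$ is a sum of boundedly many words with exactly $j_0$ brackets, each bracket of size $O(L^{-r})$.

After $CL$ evaluations, $c_L$ and $c_{2L}$ are known. Lemma 2 then gives an unbiased estimate of $\Theta_{2L}-\Theta_L$ bounded by $CL^{-rj_0}$. Select the level $L$ with probability $L^{-2}$ and return $L^2$ times this estimate. With the remaining probability return zero. The result has mean $k_c-\Theta_M$ and modulus at most $CM^{2-rj_0}\le C\varepsilon^2$. Its expected cost is at most $\sum_LCL^{-1}\le C$. ∎

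Put $\gamma=\min(r,1)$. For $\ell\ge1$ let $J=\lfloor\log_2\ell\rfloor$ and

$$\Gamma(\ell)=\sum_{j=0}^J2^{-j\gamma}\sqrt{2^j\ell}\ \asymp\ \begin{cases}\ell^{1-r},&r<1/2,\\ \sqrt\ell\,\log(2\ell),&r=1/2,\\ \sqrt\ell,&r>1/2.\end{cases} \tag{17}$$

With $M$ and $\ell$ as in step 1, (17) shows that $\varepsilon\Gamma(\ell)\to0$ as $C_*\to\infty$, uniformly in $n\ge2$.

Consider bits $\beta_1,\dots,\beta_\ell$ whose conditional success probabilities are $\pi_i+L_i+L_i'$. All three terms may depend on the earlier bits. Suppose that $\pi_i\in[\kappa,1/2]$ is known, $L_i$ is $C\varepsilon$-estimable and $L_i'$ is $C\varepsilon^2$-estimable. Let $Q$ be the law with success probabilities $\pi_i$, and put

$$\xi_i=\frac{\beta_i-\pi_i}{\pi_i(1-\pi_i)} .$$

Under $Q$, the $\xi_i$ are bounded martingale differences.

**Lemma 5** *Suppose that $\sum_{i\le t}\xi_iL_i$ is $Z_t$-estimable, where $Z$ is a known non-negative $Q$-submartingale with $E_QZ_\ell\le C\varepsilon\Gamma(\ell)$. Let $\tau=\ell\wedge\min\{t\ge1:Z_t>1\}$. If $\varepsilon\Gamma(\ell)$ is small enough, then $(\beta_1,\dots,\beta_\tau)$ can be drawn from its true law with at most $C$ expected evaluations, and $P[\tau=\ell]\ge\kappa$.*

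**Proof.** The log-likelihood ratio of the stopped sequence, relative to $Q$, is

$$\Lambda=\sum_{i\le\tau}\log\big(1+\xi_i(L_i+L_i')\big).$$

The sum $\sum_{i<\tau}\xi_iL_i$ is $1$-estimable by the definition of $\tau$, and $\xi_\tau L_\tau$ is $C\varepsilon$-estimable. By (R1) and (R2), the rest of $\Lambda$ is $C\ell\varepsilon^2$-estimable. Since $\ell\varepsilon^2\le(\varepsilon\Gamma(\ell))^2\le1$, the number $\Lambda$ is $B$-estimable for a constant $B$.

Propose the stopped sequence from $Q$, accept it with probability $e^{\Lambda-B}$ using (R3), and repeat until acceptance. The accepted sequence has the true law. Each trial succeeds with probability $e^{-B}$, so the expected cost is bounded. Once $E_QZ_\ell\le1/2$, Doob's inequality gives $Q[\tau=\ell]\ge1/2$. Since $\Lambda\ge-B$, we get $P[\tau=\ell]\ge e^{-B}/2$. ∎

**Proof of proposition 4 (i)** We organize the decisions into $M+1$ sequences of bits, and check lemma 5 for each.

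*Step 2.* Attach to each cell an independent sequence of points drawn from $m_0$ conditioned on that cell. Each point $y_i$ carries a bit with success probability $h(y_i)/(4K)$. To carry out one draw of step 2, choose a cell according to its $m_0$-mass, and read its next unread point and bit.

Condition on the points of one cell. Take $\pi_i=h_M(y_i)/(4K)$, $L_i=g(y_i)/(4K)$ and $L_i'=0$, where $g=h-h_M$. Rescale $\theta$ on the cell to a coordinate $v$ in the unit interval. With a suitable constant in (4), Taylor's formula gives

$$|g|\le\varepsilon,\qquad |g(v)-g(v')|\le\varepsilon|v-v'|^\gamma .$$

Let $\mathcal I_j$ be the dyadic intervals of length $2^{-j}$. For $I\in\mathcal I_j$, let $g_I$ be the value of $g$ at the midpoint of $I$ minus its value at the midpoint of the parent of $I$. For $j=0$ nothing is subtracted. Put $\xi_t(I)=\sum_{i\le t,\,v_i\in I}\xi_i$. Then

$$\sum_{i\le t}\xi_i\,g(v_i)=\sum_{j=0}^J\sum_{I\in\mathcal I_j}\xi_t(I)\,g_I+\sum_{i\le t}\xi_i\big(g(v_i)-g(\bar v_i)\big),$$

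where $\bar v_i$ is the midpoint of the interval of $\mathcal I_J$ containing $v_i$. Each difference costs at most two evaluations. By (R1) we may take

$$Z_t=\varepsilon\sum_{j=0}^J2^{-j\gamma}\sum_{I\in\mathcal I_j}|\xi_t(I)|+C\varepsilon\,t\,2^{-J\gamma}.$$

This is a submartingale. By the Cauchy-Schwarz inequality, $\sum_{I\in\mathcal I_j}E_Q|\xi_\ell(I)|\le C\sqrt{2^j\ell}$, wherever the points lie. Also $\ell\,2^{-J\gamma}\le2\Gamma(\ell)$. Hence $E_QZ_\ell\le C\varepsilon\Gamma(\ell)$.

*Step 3.* Condition on the sequence of retained points. The $i$-th decision has success probability $k_c(\Delta,x,y)/(2\kappa_2)$, where $y$ is the $i$-th retained point and $x$ is determined by the earlier decisions. Dividing the three terms of lemma 4 by $2\kappa_2$ gives $\pi_i$, $L_i=\int H_i\,(c-c_M)\,d\mu$ and $L_i'$. Here $H_i$ is bounded and predictable, and $\pi_i\in[\kappa_1/(2\kappa_2),1/2]$. By (R1) we may take

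$$Z_t=\varepsilon\int\Big|\sum_{i\le t}\xi_iH_i\Big|\,d\mu .$$

This is a submartingale with $E_QZ_\ell\le C\varepsilon\sqrt\ell\le C\varepsilon\Gamma(\ell)$.

*Exactness.* Produce each of the $M+1$ sequences block by block with lemma 5, using independent sources of randomness. A block looks at the next $\ell$ points, and those after its stopping time are left for the following block. Given the points, each block has the true conditional law up to a stopping time. The concatenated sequence therefore has the true law. Steps 2 and 3 are then ordinary rejection sampling, and by (3) the output has the required law.

*Cost.* Generate a block only when a bit is needed and the preceding block of that sequence is exhausted. All success probabilities are bounded below. So step 3 reads at most $Cn$ bits in expectation, and it requests at most $\ell\le n$ retained points beyond those. By Wald's identity, step 2 also reads at most $Cn$ bits in expectation.

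Each sequence has at most one unfinished block. The expected number of blocks of full length $\ell$ is therefore at most $Cn/\ell+M+1\le CM$. Given the past and its points, each block has full length with probability at least $\kappa$, and expected cost at most $C$. Hence the expected number of blocks, and their expected total cost, are at most $CM$. Step 1 also costs $CM$, and $M\le C\rho(n)$. ∎

If $b$ is known, step 2 is free, and step 3 only needs $\varepsilon\sqrt\ell$ to be small. Then $M=\lceil C_*n^{1/(2r+1)}\rceil$ suffices, which proves remark (i).

**Proof of proposition 4 (ii)** Put $M=\lceil\rho(n)\rceil$ and $\ell=n/M$. For large $n$ we have $\ell\ge1$, $n\le M^{2r+1}$ and, by (17), $M^{-r}\Gamma(\ell)\asymp1$.

Divide $\{1/3<\theta<2/3\}$ into $M$ intervals of equal $\theta$-length. It suffices to show that, when $c=c^\circ=(0,1)$, each of them contains an evaluation with probability at least $\kappa$. On this region, $m_0$ and $\nu$ are comparable to $d\theta$. All expectations below are under $c^\circ$.

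*Alternatives.* Fix one interval $A$, and rescale $\theta$ on it to $v\in[0,1]$. For dyadic $I$, let $\varphi_I$ be the bump $\varphi$ of appendix 2 rescaled to $I$. Let $J'=J$ if $r\le1/2$, and $J'=0$ otherwise. For signs $\sigma_I$, put

$$g_\sigma=\kappa_0M^{-r}\sum_{j=0}^{J'}2^{-jr}\sum_{I\in\mathcal I_j}\sigma_I\varphi_I .$$

For small $\kappa_0$, all the pairs $c_\sigma=(0,1+g_\sigma)$ belong to $\mathcal C_r$. For $r>1/2$ this follows by scaling. For $r\le1/2$ it follows from $\sum_j2^{-jr}\min(1,2^j|v-v'|)\le C|v-v'|^r$. Moreover $\|g_\sigma\|_\infty\le CM^{-r}$ and $\|g_\sigma\|_1\le CM^{-r-1}$, where $\|\cdot\|_1$ is the norm of $L^1(\nu)$.

*Likelihood ratios.* Use (12) twice, then lemmas 2 and 3. For $|g|\le1/2$,

$$\frac{p_{(0,1+g)}}{p_{c^\circ}}(\Delta,x,y)=1+S_g(x,y)+O\big(\|g\|_1^2+\|g\|_1|g(y)|\big),$$

where $S_g$ is linear in $g$ and $S_g(x,y)=g(y)+O(\|g\|_1)$. The left side has conditional mean one. Replacing $g$ by $tg$ and letting $t\to0$ shows that $S_g$ has conditional mean zero.

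Let $\Lambda_\sigma$ be the log-likelihood ratio of the $n$ observations for $c_\sigma$ against $c^\circ$. Since $\log u\le u-1$,

$$\Lambda_\sigma\le\sum_{i=1}^nS_{g_\sigma}(X_{(i-1)\Delta},X_{i\Delta})+\Xi,\qquad \Xi=CnM^{-2r-2}+CM^{-2r-1}\#\{i:X_{i\Delta}\in A\}.$$

The term $\Xi$ does not depend on $\sigma$, and $E\,\Xi\le CnM^{-2r-2}\le C/M$.

*The linear term.* For $I\in\mathcal I_j$ with $j\le J'$, put $\delta=2^{-j}/M$ and

$$Y_I=\sum_{i=1}^nS_{\varphi_I}(X_{(i-1)\Delta},X_{i\Delta}).$$

The increments of this martingale are $\varphi_I(X_{i\Delta})+O(\delta)$. By lemma 3, the events $\varphi_I(X_{i\Delta})=1$ and $\varphi_I(X_{i\Delta})>0$ both have conditional probability of order $\delta$. For large $n$, the conditional second and fourth moments of the increments are therefore of order $\delta$. Also $n\delta\ge1$.

Thus $EY_I^2\asymp n\delta$. Rosenthal's inequality (Hall and Heyde, 1980, theorem 2.12) bounds $EY_I^4$, up to a constant, by the expected square of the sum of the conditional variances plus the sum of the fourth moments. So $EY_I^4\le C(n\delta)^2$, and Hölder's inequality gives $E|Y_I|\ge\kappa\sqrt{n\delta}$.

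Consequently the variable

$$Y=\kappa_0M^{-r}\sum_{j=0}^{J'}2^{-jr}\sum_{I\in\mathcal I_j}|Y_I|$$

satisfies $EY\asymp(EY^2)^{1/2}\asymp M^{-r}\Gamma(\ell)\asymp1$. By the Paley-Zygmund inequality, $P[Y\ge\kappa]\ge\kappa$.

Taking $\sigma_I$ opposite in sign to $Y_I$ gives $\min_\sigma\Lambda_\sigma\le-Y+\Xi$. Since $E\,\Xi\to0$, for large $n$ we obtain

$$E\min\big\{1,\min_\sigma e^{\Lambda_\sigma}\big\}\le1-\kappa. \tag{18}$$

*Conclusion.* Consider the law of the output restricted to the event that no evaluation falls in $A$. This measure is the same for $c^\circ$ and for every $c_\sigma$, because their coefficients agree outside $A$. By exactness, it is dominated by the law of the observations under each of these finitely many equations. Its density with respect to the law under $c^\circ$ is therefore at most $\min\{1,\min_\sigma e^{\Lambda_\sigma}\}$, and by (18) its mass is at most $1-\kappa$.

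So $A$ contains an evaluation with probability at least $\kappa$. Summing over the $M$ intervals gives at least $\kappa M\ge\kappa\rho(n)$ expected evaluations. ∎
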